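\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\sH}{\mathsf H}
\newcommand{\dd}{\,{\rm d}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Ex}[Th]{Example}
\newtheorem{As}[Th]{Assumption}

\title{A Short Proof of the Optimal Rate in Exp-concave Statistical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Puchkin and Zhivotovskiy proved that, for a large family of exp-concave losses on a convex subset of $\R^d$, empirical risk minimization over $n$ observations has excess risk
\[
O\left(\frac{d + \log(1/\delta)}{n}\right)
\]
with probability at least $1-\delta$. We give a short, elementary proof with small explicit constants. It applies Markov's inequality to a single integral and then makes a change of variables. No symmetrization, peeling, covering numbers, chaining or Talagrand's inequality are needed. The same proof gives this rate for every Lipschitz exp-concave loss on a compact convex set.
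\end{abstract}

\section{Problem statement}

Let $\W \subset \R^d$ be compact and convex, and let $Z, Z_1, \dots, Z_n$ be independent random elements with a common law $P$. Given a measurable loss $f(w,z)$, integrable in $z$ for each $w \in \W$, the risk and the empirical risk are
\[
    F(w) = P f(w,Z)
    \quad\text{and}\quad
    \widehat F(w) = P_n f(w,Z) = \frac1n \sum_{i=1}^n f(w,Z_i).
\]
Let $w^*$ minimize $F$ over $\W$. An empirical risk minimizer (ERM) is any point $\widehat w$ that minimizes $\widehat F$ over $\W$. \citet[Theorem 3.4]{pz23} showed that, with probability at least $1-\delta$,
\begin{equation}
    \label{eq:goal}
    F(\widehat w) - F(w^*) = O\left( \frac{L^2 (d + \log(1/\delta))}{\sigma n} \right),
\end{equation}
where $\sigma$ and $L$ are strong convexity and Lipschitz constants measured in a seminorm that may depend on the data. The difficulty in \eqref{eq:goal} is to avoid a factor $\log n$ while keeping $d$ and $\log(1/\delta)$ additive. Our aim is to do this without empirical process theory.

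\paragraph{Contributions.}
We prove \eqref{eq:goal} under the original assumption. The only concentration estimate we use bounds the exponential moment of a directional derivative of $F - 2\widehat F$ at a \emph{fixed} point and in a \emph{fixed} direction. To reach the data-dependent point $\widehat w$, we integrate this derivative along a random segment that starts at $\widehat w$. The resulting coefficient of $L^2 d/(\sigma n)$ is $48$, whereas the constants displayed in the original proof give more than $10^6$. The argument also covers approximate minimizers and general Lipschitz exp-concave losses.

\paragraph{Notation.}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|w\|_\sH^2 = \langle w, \sH w\rangle$ for a positive semidefinite matrix $\sH$. The symbol $\E$ denotes expectation over the sample. A function $g$ is $\eta$-exp-concave if $e^{-\eta g}$ is concave.

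\paragraph{Structure of the paper.}
Section \ref{sec:related} discusses earlier results and the origin of our tools. Section \ref{sec:results} states the theorems. Section \ref{sec:proof} deduces Theorem \ref{th:main} from Lemma \ref{lem:key}, which is proved in Section \ref{sec:key}. The appendix contains the proof of a known fact about Gibbs measures and the extension to general exp-concave losses.

\section{Related work}
\label{sec:related}

For exp-concave losses, \citet{mahdavi15} obtained a high probability bound of order $d\log n/n$ by an online-to-batch conversion. Stability arguments remove the logarithm in expectation, for smooth losses \citep{koren15} and for generalized linear models \citep{gonen18}. \citet{mehta17} proved the bound $O((d\log n + \log(1/\delta))/n)$ for ERM with Lipschitz exp-concave losses and conjectured that $\log n$ is unnecessary. When strong convexity and the Lipschitz property hold in a fixed Hilbert norm, stability gives dimension-free high probability bounds \citep{klochkov21}, from which \citet{nguyen26} recently removed the factor $\log n$. These bounds do not contain \eqref{eq:goal}, where the seminorm is random and may be degenerate.

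The closest work is \citep{pz23}, which contains the only earlier proof of \eqref{eq:goal} that we know. That proof symmetrizes to obtain an offset Rademacher process, in the spirit of \citet{liang15}, and peels $\W$ into dyadic shells. Each shell is then treated with a covering number estimate, Dudley's entropy integral and Talagrand's inequality. From that paper we keep only the short argument that derives boundedness from the assumption (Proposition 3.3 there).

Our tools have a long history. Integrating an exponential moment against a prior is the PAC-Bayesian method. The use of a prior proportional to $e^{-\lambda F}$ to remove logarithms is the localization of \citet{catoni07}; see also \citep{zhang06, audibert11, mourtada23}. Shrinking a convex set towards a point and paying for the lost volume is a device from online learning \citep{blum99, hazan07}. Integrating a gradient along segments issuing from a point is the classical proof of Morrey's inequality \citep[Section 5.6.2]{evans10}. The control of a random process through one integral of its increments goes back to \citet{garsia70}, and \citet{audibert07} combined PAC-Bayesian bounds with chaining. What we add is a way of fitting these ideas together: the exponential moment is taken of a \emph{derivative}, and the segment aims at the \emph{midpoint of two draws} from the prior.

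\section{Main results and examples}
\label{sec:results}

We work under Assumption 3.1 of \citet{pz23}, whose inequalities we need only almost surely.

\begin{As}
    \label{as:main}
    There are constants $\sigma, L > 0$ and a positive semidefinite matrix $\sH = \sH(Z_1,\dots,Z_n)$ with finite expectation such that, almost surely, for all $u,v\in\W$ and $\alpha\in[0,1]$,
    \begin{align}
        \label{eq:sc}
        \widehat F\big(\alpha u + (1-\alpha)v\big)
        &\leq \alpha \widehat F(u) + (1-\alpha)\widehat F(v) - \frac{\sigma\alpha(1-\alpha)}2 \|u-v\|_\sH^2,
        \\
        \label{eq:lip}
        P_n\big(f(u,Z) - f(v,Z)\big)^2
        &\leq L^2\|u-v\|_\sH^2.
    \end{align}
\end{As}

Since \eqref{eq:lip} makes $\widehat F$ continuous, it does not matter whether the exceptional null set in \eqref{eq:sc} may depend on $u$, $v$ and $\alpha$. The loss need not be smooth, $\sH$ may be singular, and $w^*$ may lie on the boundary of $\W$.

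\begin{Th}
    \label{th:main}
    Let Assumption \ref{as:main} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $w\in\W$,
    \begin{equation}
        \label{eq:main}
        F(w) - F(w^*) \leq 4\big(\widehat F(w) - \widehat F(\widehat w)\big) + \frac{16L^2}{\sigma}\cdot\frac{3d + \log(1/\delta)}{n}.
    \end{equation}
\end{Th}

For $w = \widehat w$ the first term on the right vanishes, and we recover \eqref{eq:goal} for every ERM.

\begin{Ex}[Generalized linear models]
    Let $f(w,z) = \ell(\langle w,x\rangle, y)$, where $z = (x,y)$ and $x$ is bounded. Suppose that $\ell(\cdot,y)$ is $L$-Lipschitz and $\sigma$-strongly convex on an interval containing all predictions. Then Assumption \ref{as:main} holds with $\sH = P_n XX^\top$. For least squares with $\|x\|\leq1$, $|y|\leq R$ and $\|w\|\leq R$, we may take $\sigma=2$ and $L=4R$. The bound for ERM becomes $128R^2(3d+\log(1/\delta))/n$.
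\end{Ex}

\citet{pz23} left open whether $\log n$ can be removed for losses that are merely Lipschitz and exp-concave. Our proof applies to them as well.

\begin{Th}
    \label{th:exp}
    In place of Assumption \ref{as:main}, suppose that $f(\cdot,z)$ is $\eta$-exp-concave and $G$-Lipschitz on $\W$ for every $z$, and that $\W$ has diameter at most $D$. Then the conclusion of Theorem \ref{th:main} holds with $16L^2/\sigma$ replaced by $32\max\{1/\eta, GD\}$.
\end{Th}

This is the dependence on $d$, $n$ and $\delta$ conjectured by \citet{mehta17}. It does not improve on his Theorem 1 in every regime. The leading factor there involves the range of the loss in place of $GD$, and $GD$ appears only under the logarithm.

\begin{Ex}[Squared hinge loss]
    Let $f(w,z) = \max\{0, 1-y\langle w,x\rangle\}^2$ with $y\in\{-1,1\}$, $\|x\|\leq1$ and $\|w\|\leq R$, where $R>1$. Assumption \ref{as:main} can fail here. If $d=1$ and $x=y=1$, then $\widehat F$ is constant on $[1,R]$, so \eqref{eq:sc} forces $\sH=0$, contradicting \eqref{eq:lip}. Theorem \ref{th:exp} applies with $1/\eta = 2(1+R)^2$, $G=2(1+R)$ and $D=2R$. It gives the bound $128(1+R)^2(3d+\log(1/\delta))/n$ for ERM.
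\end{Ex}

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

There is nothing to prove if $\W$ is a point. Otherwise, by passing to its affine hull, which does not increase $d$, we may assume that $\W$ has nonempty interior. By \eqref{eq:lip}, the function $f(\cdot,Z_1)$ is almost surely Lipschitz, with the integrable constant $L\sqrt{n\operatorname{tr}\sH}$. Hence $F$ and, almost surely, $\widehat F$ are Lipschitz. By \eqref{eq:sc}, $F$ is convex.

Lipschitz functions are differentiable almost everywhere (Rademacher's theorem). By Fubini's theorem and dominated convergence, almost every $v\in\W$ is therefore \emph{regular}, meaning that $\nabla f(v,Z)$ exists almost surely and $\nabla F(v) = P\nabla f(v,Z)$. We set gradients to zero where they do not exist.

Put $B = 4L^2/\sigma$ and $\lambda = n/(2B)$. Define a random function $Y$ and a deterministic probability density $\pi$ on $\W$ by
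\[
    Y(w) = \lambda\big(F(w) - 2\widehat F(w)\big),
    \qquad
    \pi(w) = \frac{e^{-\lambda F(w)}}{\int_\W e^{-\lambda F(u)}\dd u}.
\]
Let $U$ and $U'$ be independent points with density $\pi$. We write $\E_\pi$ for the expectation over $U$ and $U'$ with the sample held fixed. The first lemma says that $Y$ is nowhere much larger than a certain average of its values.

\begin{Lem}
    \label{lem:key}
    With probability at least $1-\delta$, for all $w\in\W$,
    \[
        Y(w) - \E_\pi Y\left(\frac w2 + \frac{U+U'}4\right) \leq \frac{5d}2 + \log(1/\delta).
    \]
\end{Lem}

The second lemma is known; see \citep[Lemma 4.1]{kalai06} for linear functions and \citep[Corollary 3.3]{deklerk17} for convex ones. A short proof is included in Appendix \ref{app:gibbs}.

\begin{Lem}
    \label{lem:gibbs}
    We have $\E_\pi F(U) \leq F(w^*) + d/\lambda$.
\end{Lem}

Fix $w\in\W$ and let $V = w/2 + (U+U')/4$, a point of $\W$. The definition of $\widehat w$, the convexity of $F$ and Lemma \ref{lem:gibbs} give
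\[
    \E_\pi\widehat F(V) \geq \widehat F(\widehat w)
    \quad\text{and}\quad
    \E_\pi F(V) \leq \frac12 F(w) + \frac12 F(w^*) + \frac d{2\lambda}.
\]
Thus, on the event of Lemma \ref{lem:key},
\[
    \frac\lambda2\big(F(w) - F(w^*)\big) - \frac d2 - 2\lambda\big(\widehat F(w) - \widehat F(\widehat w)\big)
    \leq Y(w) - \E_\pi Y(V)
    \leq \frac{5d}2 + \log(1/\delta).
\]
Multiplying by $2/\lambda = 4B/n$ and rearranging yields \eqref{eq:main}. \qed

\section{Proof of Lemma \ref{lem:key}}
\label{sec:key}

We start from an estimate for a fixed pair of points, proved in Section \ref{sec:pair}.

\begin{Lem}
    \label{lem:pair}
    For every regular $v\in\W$ and every $u\in\W$,
    \[
        \E\, e^{\langle\nabla Y(v),\, v-u\rangle} \leq e^{\lambda(F(u) - F(v))} = \frac{\pi(v)}{\pi(u)}.
    \]
\end{Lem}

Consider the random variable
\[
    \Psi = \int_\W\int_\W e^{\langle\nabla Y(v),\, v-u\rangle}\,\pi(u)^2\dd v\dd u.
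\]
Lemma \ref{lem:pair} gives $\E\Psi \leq \int_\W\int_\W \pi(v)\pi(u)\dd v\dd u = 1$. By Markov's inequality, $\Psi\leq1/\delta$ with probability at least $1-\delta$. Fix a sample for which this holds and $Y$ is Lipschitz.

Take any $w\in\W$ and move from it towards the midpoint of $U$ and $U'$:
\[
    V_t = (1-t)w + t\,\frac{U+U'}2,
    \qquad
    h(t) = \E_\pi Y(V_t),
    \qquad 0\leq t\leq \frac12.
\]
We have to bound $h(0) - h(1/2)$. The two draws correspond to the two integrals in $\Psi$. The point $U$ will play the role of $u$, while $U'$ keeps $V_t$ spread out even when $U$ is given.

The function $h$ is Lipschitz. For $0<t<1/2$ the point $V_t$ has a density, so $Y$ is almost surely differentiable at $V_t$, and we may differentiate under $\E_\pi$ by dominated convergence. Since $(1-t)\frac{{\rm d}}{{\rm d}t}V_t = \frac12(U - V_t) + \frac12(U' - V_t)$ and $V_t$ is symmetric in $U$ and $U'$,
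\[
    -(1-t)h'(t) = \E_\pi\langle\nabla Y(V_t), V_t - U\rangle.
\]
Add to the integrand the bounded, mean zero variable $\log\pi(U) - \log\pi(U')$, and apply Jensen's inequality:
\begin{align*}
    -(1-t)h'(t)
    &\leq \log\E_\pi\left[e^{\langle\nabla Y(V_t),\, V_t - U\rangle}\,\frac{\pi(U)}{\pi(U')}\right]
    \\
    &= \log\int_\W\int_\W e^{\langle\nabla Y(v_t),\, v_t - u\rangle}\,\pi(u)^2\dd u'\dd u,
\end{align*}
where $v_t = (1-t)w + t(u+u')/2$. For fixed $u$, the map $u'\mapsto v_t$ is a homothety of ratio $t/2$, and it sends $\W$ into $\W$ by convexity. Changing variables in the inner integral shows that the double integral is at most $(2/t)^d\,\Psi \leq (2/t)^d/\delta$. As $1-t\geq1/2$, we conclude that
\[
    h(0) - h(1/2)
    \leq 2\int_0^{1/2}\left(d\log\frac2t + \log\frac1\delta\right)\dd t
    = (1+\log4)\,d + \log\frac1\delta.
\]
It remains to note that $1+\log4 < 5/2$. \qed

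\subsection{Proof of Lemma \ref{lem:pair}}
\label{sec:pair}

Let $\xi = \langle\nabla f(v,Z), u-v\rangle$. We first show that
\begin{equation}
    \label{eq:bernstein}
    P\xi^2 \leq \frac B2\big(F(u) - F(v) - P\xi\big)
    \quad\text{and}\quad
    \xi\leq B \ \text{ almost surely}.
\end{equation}
Apply \eqref{eq:lip} to the points $v+\alpha(u-v)$ and $v$, and divide by $\alpha^2$. In \eqref{eq:sc}, subtract $\widehat F(v)$ and divide by $\alpha$. Letting $\alpha\to0$ gives, almost surely,
\begin{equation}
    \label{eq:first_order}
    P_n\xi^2 \leq L^2\|u-v\|_\sH^2
    \quad\text{and}\quad
    \frac\sigma2\|u-v\|_\sH^2 \leq \widehat F(u) - \widehat F(v) - P_n\xi.
\end{equation}
Combining the two inequalities and taking expectations proves the first part of \eqref{eq:bernstein}.

By the Cauchy--Schwarz inequality, both $|P_n\xi|$ and $|\widehat F(u) - \widehat F(v)|$ are at most $L\|u-v\|_\sH$. The second inequality in \eqref{eq:first_order} then gives $\|u-v\|_\sH\leq4L/\sigma$, so $P_n\xi\leq B$ almost surely. The event $P_n\xi>B$ has probability at least $P(\xi>B)^n$, which proves the second part of \eqref{eq:bernstein}.

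Since $e^x\leq1+x+x^2$ for $x\leq1$, it follows from \eqref{eq:bernstein} that
\[
    \log Pe^{\xi/B} \leq \frac{P\xi}B + \frac{P\xi^2}{B^2} \leq \frac{P\xi + F(u) - F(v)}{2B}.
\]
Finally, $\langle\nabla Y(v), v-u\rangle = nP_n\xi/B - \lambda P\xi$, so independence gives
\[
    \log\E\, e^{\langle\nabla Y(v),\, v-u\rangle} = n\log Pe^{\xi/B} - \lambda P\xi \leq \lambda\big(F(u) - F(v)\big).
\]
This proves the lemma. \qed

\section{Conclusion}

The bound \eqref{eq:goal} follows from the Bernstein-type condition \eqref{eq:bernstein} on directional derivatives, and the matrix $\sH$ serves only to verify that condition. The dimension enters through the Jacobian of a homothety. At time $t$ along the segment this costs $d\log(2/t)$, and no factor $\log n$ appears because the cost is integrable at zero. This one integral does the work of chaining, while the prior $\pi$ does the work of peeling. Like the original proof, ours relies on convexity of $\W$ and on boundedness. We do not know whether the dependence on $GD$ in Theorem \ref{th:exp} can be made logarithmic for losses of bounded range.

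\appendix

\section{Proofs of auxiliary results}

\subsection{Proof of Lemma \ref{lem:gibbs}}
\label{app:gibbs}

For $t\in(0,1)$, the homothety $u\mapsto(1-t)w^* + tu$ sends $\W$ into $\W$. A change of variables and the convexity of $F$ give
\[
    t^{-d} \geq \int_\W \pi\big((1-t)w^* + tu\big)\dd u \geq \E_\pi\, e^{\lambda(1-t)(F(U) - F(w^*))}.
\]
By Jensen's inequality, $\lambda\big(\E_\pi F(U) - F(w^*)\big) \leq d\log(1/t)/(1-t)$. The right-hand side tends to $d$ as $t\to1$. \qed

\subsection{Proof of Theorem \ref{th:exp}}

The losses are Lipschitz and, being exp-concave, convex. Beyond the regularity and convexity noted at the start of Section \ref{sec:proof}, Assumption \ref{as:main} and the value of $B$ were used only to obtain \eqref{eq:bernstein}, and the final constant was $4B$. So it suffices to verify \eqref{eq:bernstein} with $B=8M$, where $M=\max\{1/\eta, GD\}$. We follow \citet[Lemma 3]{hazan07}.

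The function $e^{-f(\cdot,Z)/M}$ is a positive concave function raised to the power $1/(\eta M)\leq1$. It is therefore concave and lies below its tangent plane at a regular point $v$. Moreover, $|\xi|\leq GD\leq M$, and $1+x\leq e^{x-x^2/4}$ for $|x|\leq1$. Hence, almost surely,
\[
    e^{-(f(u,Z) - f(v,Z))/M} \leq 1 - \frac\xi M \leq e^{-\xi/M - \xi^2/(4M^2)}.
\]
This gives $\xi^2\leq4M\big(f(u,Z) - f(v,Z) - \xi\big)$. Taking expectations proves the first part of \eqref{eq:bernstein}, and the second holds because $\xi\leq M\leq B$. \qed

\end{document}
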